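# When must ensembles be effective?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majority voting has been observed to help most when the base classifiers are just large enough to fit their training data. Existing bounds on the majority vote do not explain this, because they take disagreement as given. We show that training to the interpolation threshold forces disagreement, for every distribution with atomless inputs, every generic feature map and every sample size. The cause is a symmetry of learners that stop as soon as they interpolate, which we call *reversibility*. It implies that the entropy of the ensemble's votes is at least its cross-entropy loss. Consequently, for binary labels with noise rate $\eta$, classifiers trained on independent samples disagree at rate at least $2\eta(1-\eta)$, and this is sharp. Once $\eta\ge 1\%$, a majority of three strictly improves on a single classifier whenever the latter beats chance. The same bounds hold asymptotically for maximum-margin classifiers on noisy Gaussian features with any kernel. Finally, for logistic regression on noisy random features, with all members trained on one sample, we prove that the ensemble improvement rate has its global maximum at the threshold, where the disagreement-error ratio exceeds one.

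## 1 Introduction

Arguments for majority voting, from Condorcet's jury theorem to bagging, need voters who make different mistakes. In machine learning the voters come from a training procedure, and nothing obviously obliges that procedure to make them differ. If it is consistent, they eventually agree almost everywhere and voting gains nothing.

Theisen, Kim, Yang, Hodgkinson and Mahoney [TKY+23] quantified this issue. They measured the benefit of voting by the *ensemble improvement rate* (EIR) and bounded it in terms of the *disagreement-error ratio* (DER). In their experiments, both quantities peaked at the interpolation threshold, the capacity at which training error first vanishes. For larger parametric models the DER fell below one. They asked whether this connection could be formalized. Since the pattern recurred across datasets and architectures, we look for an explanation that does not depend on a model of the data:

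> **Does the interpolation threshold itself force ensembles to be effective?**

**Distribution-free results.** In Section 3 we introduce *reversibility* (Assumption 1). It says that the support points determine the decision boundary but not which side carries which label. We prove that reversible ensembles are never overconfident (Theorem 1). This gives lower bounds on disagreement (Theorem 2), on the gain from voting (Theorem 3), and on the DER (Theorem 4). ***At the threshold, label noise must reappear as disagreement.*** In Section 4 we verify reversibility for two learners, one of which works with arbitrary generic features. We also show that the bounds are sharp and extend them to maximum-margin classifiers (Theorem 5).

**Results across widths.** In Section 5 all members share one training set. For logistic regression on noisy random features, we prove that ***the EIR is strictly larger at the threshold than at any other width***. The DER exceeds one there, and both quantities vanish as the width grows (Theorem 6).

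All proofs are in Appendix A.

## 2 Background and preliminaries

### 2.1 Setup

Examples $z=(x,y)$ are drawn from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$, where $\mathcal X$ is a standard Borel space and the input distribution has no atoms. For a distribution $\rho$ over classifiers, put $W(x,y)=\mathbb P_{h\sim\rho}(h(x)\ne y)$ and $W=W(X,Y)$. The average error, the disagreement, and the error of a majority of three independent members are
$$L=\mathbb E W,\qquad D=2\,\mathbb E[W(1-W)],\qquad L_3=\mathbb E[3W^2-2W^3].$$
The full majority vote $h_{\rm MV}$ has error $L_{\rm MV}$.

**Definition 1** ([TKY+23]). Set $\mathrm{EIR}=1-L_{\rm MV}/L$ and $\mathrm{DER}=D/L$. The ensemble is ***competent*** if $\mathbb P(t\le W<\frac12)\ge\mathbb P(\frac12\le W\le1-t)$ for all $t\in[0,\frac12]$.

Write $\ell(w)=\log\frac{1-w}{w}$, and let $H$ be the binary entropy.

**Definition 2.** The ***effective noise rate*** is the number $\bar\eta\in[0,\frac12]$ for which $H(\bar\eta)$ equals the conditional entropy of $Y$ given $X$.

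In Sections 3 and 4, a learner receives a sample $S$ of $\mathrm{Poisson}(n)$ independent examples and an independent seed $\omega$, and $\rho$ is the law of its output. Thus members are trained on independent samples. Shared data are treated in Proposition 1 and Section 5.

Throughout, $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$. We write $s_-=\max(-s,0)$ and $a\wedge b=\min(a,b)$.

### 2.2 Prior work

**Ensembling theory.** Second-order bounds control the majority vote through $L$ and $D$ [MLIS20]. For competent binary ensembles, $\mathrm{DER}-1\le\mathrm{EIR}\le\mathrm{DER}$ [TKY+23], and [KHTM24] refines the lower bound. These results do not say when training makes $D$ large. The approximate equality $D\approx L$ was observed in [NB20], and was derived in [JNBK22] from an assumption of calibration. Nikolaou [Nik26] relates excess risk to the vote entropy that we bound from below.

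Closest to our question, Loureiro et al. [LGR+22] derive exact asymptotic equations for ensembles on Gaussian inputs, and exhibit the peak by solving them numerically. For least squares, Holzmüller [Hol21] proves a distribution-free lower bound on the variance near the threshold. That proof uses linearity of the estimator in the labels. We know of no counterpart for classification, where even the location of the threshold depends on the labels.

**Other related studies.** The threshold was located for random labels by Cover [Cov65] and for Gaussian logistic models by Candès and Sur [CS20]. The value $2\eta(1-\eta)$ is the limiting error of the nearest-neighbor rule [CH67].

Several of our tools are borrowed. Lemma 1 is the usual leave-one-out count of support points [GW01, CG08]. Our reversal is inspired by Wagner and Welzl [WW01], who used the symmetry between the two sides of a random hyperplane to prove a continuous upper bound theorem. Our addition is to combine that symmetry with a change of the sampling intensity that depends on the example. The step from the resulting identity to an inequality follows Jarzynski [Jar97]. The limit computation in Theorem 6 uses standard Gaussian comparison [TOH15].

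## 3 Reversibility, disagreement, and ensemble improvement

A learner that stops as soon as it fits the data leaves some training points on its decision boundary. These points fix the boundary, and the other points have no further influence. The following condition adds that the boundary points say nothing about orientation.

**Assumption 1 (Reversibility).** For each seed $\omega$ there is a family $\mathcal B_\omega$ of finite sets of examples, and a classifier $h_{\omega,B}$ for each $B\in\mathcal B_\omega$, all jointly measurable, with two properties.

(i) For almost every seed and sample $S$ of any given size, exactly one $B\subseteq S$ belongs to $\mathcal B_\omega$ and has $h_{\omega,B}$ correct on $S\setminus B$. The learner outputs this classifier, and $B$ is its ***support***.

(ii) For almost every $B$, conditionally on $B\in\mathcal B_\omega$, the classifiers $h_{\omega,B}$ and $-h_{\omega,B}$ have the same law.

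We identify classifiers that agree almost everywhere. In particular, support points may be given their training labels, so the learner interpolates. Unlike competence or calibration, reversibility can be checked from the algorithm, as we do in Section 4.1.

### 3.1 Reversible ensembles are never overconfident

**Theorem 1.** *For every reversible learner, every $\mathcal D$ and every $n$,*
$$\mathbb E[W\ell(W)]\ge0.\tag{1}$$
*Equivalently, $\mathbb E[-\log(1-W)]\le\mathbb E[H(W)]$.*

Read the vote shares as predicted probabilities. The second form then says that their cross-entropy loss is at most their entropy. A calibrated ensemble gives equality, while an ensemble that is nearly unanimous on noisy data violates the inequality.

**Theorem 2.** *Every reversible ensemble satisfies*
$$\min(L,D)\ge2\bar\eta(1-\bar\eta)\qquad\text{and}\qquad D\ge L-0.032.$$

Thus no choice of features makes a reversible learner's overfitting benign, or makes its disagreement much smaller than its error.

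### 3.2 Label noise forces improvement

Disagreement alone does not imply that voting helps. Inequality (1) also constrains the direction of the votes.

**Theorem 3.** *Suppose $\eta\le\mathbb P(Y=1\mid X)\le1-\eta$ almost surely, where $\eta\ge0.01$. Then every reversible ensemble satisfies*
$$L-L_3\ \ge\ \frac\eta2\,(1-2D)\ \ge\ \frac\eta2\,(1-2L)^2.$$
*If the ensemble is also competent, the same bounds hold for $L-L_{\rm MV}$.*

The guarantee does not decay with $n$, and it assumes no relation between the features and the target. It also applies when $\mathrm{DER}\le1$, where the lower bound of [TKY+23] gives no improvement. Under uniform noise we can say more.

**Theorem 4.** *Suppose $Y$ is a target $h^*(X)$ flipped independently with probability $\eta\in(0,\frac12)$. Let $\beta=\mathbb P(h_{\rm MV}(X)\ne h^*(X))$. Then every reversible ensemble satisfies*
$$D\ge L-\beta,\qquad L-L_{\rm MV}\ge(1-2\eta)(\eta-\beta).$$
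*In particular, if $\beta=0$, then $\mathrm{DER}\ge1$ and $\mathrm{EIR}\ge\frac{1-2\eta}{2-2\eta}$.*

These results transfer to bagging, with a loss that depends on the overlap between bags.

**Proposition 1.** *Draw a pool of $\mathrm{Poisson}(n/q)$ examples, and let each member keep each example independently with probability $q$. On average over the pool, the bagged ensemble has error $L$ and disagreement at least $(1-q)D$. Its majority of three gains at least $L-L_3-\frac32qD$.*

The Poisson bootstrap has $q=1-1/e$, so its disagreement is at least $2\bar\eta(1-\bar\eta)/e$. The bound on the gain is useful for small bags.

## 4 Evaluating the theory

### 4.1 Verifying reversibility

Call features $\phi_1,\phi_2,\dots$ ***generic*** if $(\phi_j(X_i))_{i,j\le k}$ is almost surely invertible for every $k$. Random features are treated as part of the seed. For example, random networks with Gaussian weights and biases and a non-polynomial analytic activation are generic for every atomless input distribution [Hol21].

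**Example 1 (Grow until the data fit).** To keep the sample nonempty, append one dummy example with a random input and a fair-coin label. Add generic features two at a time until the sample is linearly separable, and call the resulting width $P$. The weights $\theta\in\mathbb R^P$ with $y_i\,\theta\cdot\phi(x_i)\ge0$ for all $i$ form a cone, whose projection onto the last two coordinates is a planar sector. Pick one of the sector's two edges by a fair coin. Output the weight vector lying over it, which is unique up to scale.

**Example 2 (Train until the data fit).** Let $K$ be a kernel with almost surely invertible Gram matrices, and let $g$ be a centered Gaussian process with covariance $K$. Output the sign of the function $f$ that minimizes $\|f-g\|_K$ subject to $y_if(x_i)\ge0$ for all $i$. This is the last layer of an infinitely wide network, moved from its random initialization just far enough to fit the labels.

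**Proposition 2.** *Both learners are reversible. In Example 1, $\mathbb EP-2\le nL\le\mathbb EP-1$.*

So the test error at the threshold equals the threshold width divided by the sample size, up to $2/n$. With Theorem 2, this shows that every generic feature sequence needs expected width at least $2\bar\eta(1-\bar\eta)n$ to fit the labels. For pure noise this is Cover's value $n/2$.

### 4.2 The bounds are sharp

**Proposition 3.** *In Example 1, take $X$ uniform on $[0,1]$, $\phi_j(x)=x^{j-1}$, and the constant target $h^*=1$ with noise rate $\eta\in(0,\frac12)$. As $n\to\infty$,*
$$L,\,D\to2\eta(1-\eta),\qquad\beta\to0,\qquad\mathrm{EIR}\to\frac{1-2\eta}{2-2\eta},\qquad\frac{L-L_3}{1-2D}\to\eta(1-\eta).$$

Hence Theorem 4 and the first bound of Theorem 2 cannot be improved, and the first bound of Theorem 3 is optimal within a factor of two.

Some condition on the choice of interpolator is necessary. In this example, one could place every root next to a flipped label. A test point would then be assigned $-1$ only between two flipped neighbors, and $D$ would be of order $\eta^2$.

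### 4.3 Maximum-margin classifiers obey the same bounds

We now consider standard training. A ***logistic member*** minimizes the unpenalized logistic loss if its sample is not separable. Otherwise it is the maximum-margin classifier, whose direction is the limit of gradient descent on that loss [SHN+18].

We use ***noisy features*** $\phi_j(x)=a_j(x)+\xi$ for $j\le p$, as studied for regression in [LSS23]. The $a_j$ are i.i.d. random functions, and $\xi$ is a fresh standard normal variable for each feature, example and member. Put $b_\theta=\sum_j\theta_ja_j$. A unit vector $\theta$ errs on a new example $(x,y)$ with probability $\Phi(-yb_\theta(x))$, and $W$ includes this randomness.

**Theorem 5.** *Let the $a_j$ be centered Gaussian processes. Their covariance and $\mathcal D$ may vary arbitrarily with $n$. Suppose that $p=O(n)$, that the sample is separable with probability tending to one, and that its maximum margin tends to zero in probability. Then logistic members satisfy the bounds on $L$, $D$, $L-L_3$ and $L-L_{\rm MV}$ in Theorems 2–4, up to an additive $o(1)$.*

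The margin is positive exactly beyond the threshold, so the hypothesis says that $p$ lies just beyond it.

## 5 Ensemble improvement peaks at the interpolation threshold

Now let all members be trained on the same $n$ examples, so that they differ only in their features. Fix $\mathcal D$, and assume that $\eta(x)=\min_y\mathbb P(Y=y\mid X=x)$ lies in $[\eta_0,\frac12)$ for some $\eta_0>0$.

Fix also the law of the $a_j$, which need not be Gaussian. Assume that $\mathbb E\|a_1\|_{L^2}^2<\infty$ and that no nonzero square-integrable function of $X$ is almost surely orthogonal to $a_1$. Random ReLU features with Gaussian weights and biases qualify whenever $\mathbb E|X|^2<\infty$. Rescaling the $a_j$ allows any fixed positive level of feature noise.

**Theorem 6.** *Consider logistic members with $p/n\to\psi\in(0,\infty)$. There is $\psi_*\in(0,\frac12)$ such that, with probability tending to one, a member's sample is separable if $\psi>\psi_*$ and is not separable if $\psi<\psi_*$. For $\psi\ne\psi_*$, the quantities $L$, $D$ and $L_{\rm MV}$ converge in probability to constants. Define their values at $\psi_*$ as limits from the right. Then:*

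1. *$L_{\rm MV}(\psi)$ is the Bayes error for every $\psi$, and $L(\psi_*)=\psi_*$.*
2. *$\mathrm{EIR}(\psi)<\mathrm{EIR}(\psi_*)$ for every $\psi\ne\psi_*$.*
3. *$\mathrm{DER}(\psi_*)>1$. If $\eta(x)$ is constant, then $\mathrm{DER}(\psi)<\mathrm{DER}(\psi_*)$ for every $\psi\ne\psi_*$.*
4. *$\mathrm{EIR}(\psi)$ and $\mathrm{DER}(\psi)$ tend to zero as $\psi\to\infty$.*

This is the pattern reported in [TKY+23], for arbitrary targets and input distributions. With 10% uniform noise, the formulas in Appendix A.5 give $\psi_*\approx0.26$, $\mathrm{DER}(\psi_*)\approx1.2$ and $\mathrm{EIR}(\psi_*)\approx0.6$.

## 6 Discussion and conclusion

A learner that only just fits its data cannot produce an overconfident ensemble. It must therefore turn label noise into disagreement, and voting recovers part of the resulting error. Further capacity allows a positive margin, which breaks the symmetry and lets the members agree.

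The results have limits. All of them concern two classes. The distribution-free gain requires independent samples or small bags, and our result for a fully shared sample is asymptotic and uses feature noise. We do not know whether Theorem 3 needs its 1% condition. It would also be useful to know whether networks that learn their features are approximately reversible when they first reach zero training error.

## A Proofs of the main results

Put $\nu=n\mathcal D$. Let $\mathrm{Err}(h)$ be the set of examples that $h$ misclassifies, and let $\mathrm{Cor}(h)$ be its complement. For a finite measure $\mu$, write $\mu^*=\sum_{k\ge0}\mu^{\otimes k}/k!$. The Mecke formula [LP17, Chapter 4] states that, for a Poisson sample $S$ of intensity $\mu$ and any $F\ge0$,
$$\mathbb E\sum_{B\subseteq S}F(B,S\setminus B)=\int\mathbb E\,F(B,S)\,\mu^*(dB).$$

### A.1 Proof of Theorem 1

Let $B=B(S)$ and $h$ be the support and the output. The first lemma identifies $W$ with the density of support points.

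**Lemma 1.** *For bounded $f$, we have $\mathbb E\sum_{z\in B}f(z)=n\,\mathbb E[fW]$.*

*Proof.* If $h$ is correct on $z$, then $B(S)$ satisfies (i) for $S\cup\{z\}$, so $z\notin B(S\cup\{z\})$. Conversely, if $z\notin B(S\cup\{z\})$, then that support satisfies (i) for $S$, so $h$ is correct on $z$. Hence $\mathbb P(z\in B(S\cup\{z\}))=W(z)$. Apply the Mecke formula to single points. ∎

The second lemma is where the symmetry enters.

**Lemma 2 (Reversal identity).** *Let $\lambda(z)$ be positive and bounded away from $0$ and $\infty$. Then $\mathbb E\,e^{\Sigma}=1$, where*
$$\Sigma=\sum_{z\in B}\log\lambda(z)+\nu(\mathrm{Err}(h))-\int_{\mathrm{Cor}(h)}\lambda\,d\nu .$$

*Proof.* Run the learner on a Poisson sample of intensity $\mu=\lambda\nu$. By (i) and the Mecke formula, $(\omega,B)$ has law
$$\mathbb 1\{B\in\mathcal B_\omega\}\,e^{-\mu(\mathrm{Err}(h_{\omega,B}))}\,\mathbb P(d\omega)\,\mu^*(dB).\tag{2}$$
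This measure has mass one. By (ii), its mass is unchanged when $\mathrm{Err}$ is replaced by $\mathrm{Cor}$. Since $\mu^*(dB)=\prod_{z\in B}\lambda(z)\,\nu^*(dB)$, the modified measure is $e^\Sigma$ times the law (2) for intensity $\nu$. ∎

*Proof of Theorem 1.* Jensen's inequality gives $\mathbb E\Sigma\le0$. By Lemma 1, this reads
$$\mathbb E[W\log\lambda+W-\lambda(1-W)]\le0.\tag{3}$$
Choose $\lambda=(W+\epsilon)/(1-W+\epsilon)$. Then $\lambda(1-W)\le W+\epsilon$, so
$$\mathbb E[W\log(W+\epsilon)]\le\mathbb E[W\log(1-W+\epsilon)]+\epsilon .$$
Monotone convergence as $\epsilon\downarrow0$ gives (1), and shows that $W<1$ almost surely. The second form follows from $H(w)+\log(1-w)=w\ell(w)$. ∎

### A.2 Proofs of Theorems 2–4

We use $\ell(w)=2\operatorname{artanh}(1-2w)$ throughout.

*Proof of Theorem 2.* The function
$$\Gamma(s)=H\Big(\frac{1-\sqrt s}2\Big)=\log2-\sum_{k\ge1}\frac{s^k}{2k(2k-1)}$$
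is concave and strictly decreasing on $[0,1]$. Put $m(x)=\mathbb E_\rho h(x)$ and $m_*(x)=\mathbb E[Y\mid X=x]$. Cross-entropy is at least conditional entropy, so Theorem 1 gives
$$\Gamma((1-2\bar\eta)^2)=\mathbb E\,\Gamma(m_*^2)\le\mathbb E[-\log(1-W)]\le\mathbb E\,\Gamma(m^2).$$
By Jensen's inequality, both $\mathbb Em_*^2$ and $\mathbb Em^2$ are at most $(1-2\bar\eta)^2$. Since $1-2D=\mathbb Em^2$ and $1-2L=\mathbb E[mm_*]$, the first claim follows from Cauchy–Schwarz.

For the second claim, (1) gives
$$L-D\le\mathbb E\big[W\big(\tfrac12\ell(W)-(1-2W)\big)\big]\le\sup_{0\le s<1}\tfrac{1-s}2(\operatorname{artanh}s-s).$$
The derivative of the last function is $-\Delta(s)/2$, where $\Delta(s)=\operatorname{artanh}s-s-s^2/(1+s)$. We have $\Delta(0)=0$, the derivative $\Delta'$ has the sign of $s^2+s-1$, and $\Delta(5/6)<0$. So the maximum is at the unique positive zero $s_0$ of $\Delta$, and $s_0>5/6$. Its value is $s_0^2(1-s_0)/(2+2s_0)$. This expression decreases on $[5/6,1]$, so it is at most $25/792<0.032$. ∎

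Theorem 3 rests on an elementary inequality. Let $G(w)=w(1-w)(1-2w)$, so that $L-L_3=\mathbb E\,G(W)$.

**Lemma 3.** *For $0<w\le\frac12$, $0.01\le\eta\le\frac12$ and $e\ge\eta$,*
$$Q(e,w):=(1-2e)G(w)+\tfrac14(e-w)\ell(w)\ \ge\ \tfrac\eta2(1-2w)^2.$$

*Proof.* Put $s=1-2w$. Since $\ell/4\ge s/2\ge2G$, the function $Q$ increases in $e$, so we may take $e=\eta$. Both sides are then affine in $\eta$, and it suffices to check the endpoints. At $\eta=\frac12$ we have $Q=s\ell/8\ge s^2/4$.

Now let $\eta=0.01$. If $w\le0.01$, then $\ell\ge4$ and $Q\ge0.95w+(0.01-w)>0.005$. If $w\ge0.01$, we must show that
$$0.98\,w(1-w)-(w-0.01)R(w)-0.005(1-2w)\ge0,\qquad R(w)=\frac{\operatorname{artanh}s}{2s}.$$
The function $R$ is convex by its power series. It satisfies $R(0.01)<1.195$, $R(0.1)<0.7$ and $R(0.5)=0.5$.

On $[0.01,0.1]$ we therefore have $R\le1.25-5.5w$. The left side is then at least $4.52w^2-0.315w+0.0075$, which has negative discriminant. On $[0.1,0.5]$ we have $R\le0.75-0.5w$, and the left side is at least $(1-2w)(0.24w+0.0025)\ge0$. ∎

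*Proof of Theorem 3.* Given $X$, let $w$ be the share of the minority vote, and let $e\ge\eta$ be the probability that $Y$ differs from the majority vote. Both labels are possible and $W<1$, so $w>0$ almost surely. Conditionally on $X$, the mean of $G(W)$ is $(1-2e)G(w)$, and the mean of $W\ell(W)$ is $(w-e)\ell(w)$. By (1) and Lemma 3,
$$L-L_3\ge\mathbb E\,Q(e,w)\ge\tfrac\eta2\,\mathbb E(1-2W)^2.$$
The last expectation equals $1-2D$, and is at least $(1-2L)^2$.

For a competent ensemble, Lemma 2 of [TKY+23] states that $\mathbb E[f(W);W<\frac12]\ge\mathbb E[f(1-W);W\ge\frac12]$ for increasing $f$ with $f(0)=0$. Take $f(w)=3w^2-2w^3$, which satisfies $f(1-w)=1-f(w)$. This gives $L_3\ge\mathbb P(W\ge\frac12)\ge L_{\rm MV}$. ∎

*Proof of Theorem 4.* Put $v(x)=\mathbb P_\rho(h(x)\ne h^*(x))$. Conditioning on $X$ gives
$$D-L=\mathbb E[(v-\eta)(1-2v)],\qquad\mathbb E[W\ell(W)]=\mathbb E[(v-\eta)\ell(v)].\tag{4}$$
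Let $c=(1-2\eta)/\ell(\eta)\in(0,\frac12)$. By (1),
$$D-L\ge\mathbb E[(v-\eta)(1-2v-c\,\ell(v))].$$
The ratio $(1-2v)/\ell(v)$ increases on $(0,\frac12)$, so the integrand is nonnegative for $v\le\frac12$. For $v>\frac12$ it is at least $-1$, and $\mathbb P(v>\frac12)\le\beta$. Thus $D\ge L-\beta$. The remaining claims follow from $L_{\rm MV}=\eta+(1-2\eta)\beta$ and $L\ge2\eta(1-\eta)$. ∎

### A.3 Proofs of Propositions 1–3

*Proof of Proposition 1.* Each bag is a $\mathrm{Poisson}(n)$ sample. A second bag $S'$ is a $q$-thinning of the first bag $S$, together with an independent $\mathrm{Poisson}((1-q)n)$ sample. By Mehler's formula, this operation multiplies the $k$th Poisson chaos by $q^k$ [LP17, Chapters 18 and 20]. Hence $\mathrm{Cov}(f(S),f(S'))\le q\operatorname{Var}f(S)$.

Take $f(S)$ to be the probability, over the seed, of an error at $z$. The bagged error probability $W_{\rm pool}(z)$ then has mean $W(z)$ and variance at most $qW(z)(1-W(z))$. This gives the first two claims. Since $G''\ge-6$, it also gives $\mathbb E\,G(W_{\rm pool}(z))\ge G(W(z))-3qW(z)(1-W(z))$. Integrate over $z$. ∎

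*Proof of Proposition 2.* **Example 1.** Write $z_i^{(p)}=y_i(\phi_1(x_i),\dots,\phi_p(x_i))$. Almost surely, any $p$ or fewer of these vectors are independent.

Call a set $C$ of odd size $k$ a *circuit* if $\sum_C\alpha_iz_i^{(k-1)}=0$ for some $\alpha>0$. Then $\alpha$ is unique up to scale, and $\sum_C\alpha_iz_i^{(k+1)}=(0,c)$ with $0\ne c\in\mathbb R^2$. The weight vectors in $\mathbb R^{k+1}$ that vanish on $C$ form a line. By genericity this line projects nontrivially onto the last two coordinates, and its image is orthogonal to $c$. Let $\theta_C$ be its element lying over $c^\perp$, the counterclockwise rotation of $c$ by a right angle.

Let $T$ be the sample with the dummy $z_0$ appended. Let $V$ be the cone of Example 1 and $V'$ its projection. The cone $V'$ has nonempty interior. By Gordan's theorem, nonseparability at width $P-2$ gives a nontrivial nonnegative combination of the $z_i^{(P)}$ of the form $(0,c')$. Separability at width $P$ gives $c'\ne0$, so $V'$ lies in a half-plane. For each sign $\sigma$, it therefore has a unique ray $u$ with $\sigma\det(v,u)\ge0$ for all $v\in V'$. This is the edge chosen by the coin $\sigma$.

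We claim that exactly one circuit $C\subseteq T$ has $\sigma\theta_C$ positive on $T\setminus C$, and that $\sigma\theta_C$ is the output.

For existence, write $u=\sigma c^\perp$. Then $c\cdot v\ge0$ on $V'$, so Farkas' lemma gives $(0,c)=\sum_C\alpha_iz_i^{(P)}$ for some nonempty $C$ and $\alpha>0$. The dependence in the first $P-2$ coordinates forces $|C|\ge P-1$. Any $\theta\in V$ over $u$ vanishes on $C$, and it can vanish on at most $P-1$ examples. So $C$ is a circuit of size $P-1$, and $\theta$ is a positive multiple of $\sigma\theta_C$, positive on $T\setminus C$.

For uniqueness, suppose a circuit of size $k$ has this property. It shows that $T$ is not separable at width $k-1$. Perturbing $\sigma\theta_C$ separates $T$ at width $k+1$, so $P=k+1$. Its vector $c$ satisfies $c\cdot v\ge0$ on $V'$, and $\sigma c^\perp\in V'$. Hence $\sigma\theta_C$ lies over the chosen edge, and $C$ is its zero set. This proves the claim.

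Property (i) now holds with $B=C\setminus\{z_0\}$. If $|B|$ is even, then $B\in\mathcal B_\omega$ means that $B\cup\{z_0\}$ is a circuit, and flipping $\sigma$ proves (ii). If $|B|$ is odd, it means that $B$ is a circuit and $\sigma\theta_B$ is correct on $z_0$. Flipping both $\sigma$ and the dummy label then proves (ii). Finally, $|B|\in\{P-2,P-1\}$, and Lemma 1 gives $\mathbb E|B|=nL$.

**Example 2.** Put $m_i=y_ig(x_i)$ and $K_B=(y_iy_jK(x_i,x_j))_{i,j\in B}$. The solution is $g+\sum_i\alpha_iy_iK(x_i,\cdot)$ for a unique $\alpha\ge0$. By the optimality conditions, $\alpha$ has support $B$ exactly when $K_B^{-1}m_B<0$ and $f_B=g-\mathbb E[g\mid m_B]$ has nonnegative margins on $S\setminus B$. In that case the solution is $f_B$. Those margins are almost surely nonzero, so (i) holds with $\mathcal B_\omega=\{B:K_B^{-1}m_B<0\}$. The process $f_B$ is centered Gaussian and independent of $m_B$, which gives (ii). ∎

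*Proof of Proposition 3.* The sample is separable at width $p$ exactly when its labels, read from left to right, change sign at most $p-1$ times. The dummy adds at most two changes, so $\mathbb EP\le2\eta(1-\eta)n+4$. With $v$ as in (4), Proposition 2 gives $\mathbb Ev\le\eta+O(1/n)$. By Theorem 2,
$$2\eta(1-\eta)\le D=2\,\mathbb Ev\,(1-\mathbb Ev)-2\operatorname{Var}v .$$
Hence $v\to\eta$ in $L^2$, and all the limits follow. ∎

### A.4 Proof of Theorem 5

We prove an approximate version of Lemma 2. Fix a set $B$ of $k$ examples, where $1\le k\le p$. Let $F$ be its $k\times p$ matrix of noisy features, with rows multiplied by the labels. The columns of $F$ are independent copies of $m_B=(y_ia(x_i)+\xi_i)_{i\in B}$, whose covariance satisfies $K_B\succeq I$. Put $A=FF^\top$.

Let $\pi_B(\kappa)$ be the density of $(\mathbf 1^\top A^{-1}\mathbf 1)^{-1/2}$ restricted to the event $A^{-1}\mathbf 1>0$. Let $\tilde\pi_B(\kappa)=\mathbb P(K_B^{-1}(m_B-\kappa\mathbf 1)>0)$.

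**Lemma 4.** *For all $\kappa>0$, we have $\pi_B(\kappa)\le8p\,e^{4p\kappa}\,\tilde\pi_B(\kappa)$.*

*Proof.* Factor $K_B=MM^\top$ so that $M^{-1}\mathbf 1=ce_1$, where $0<c\le\sqrt k$. Then $F=MN$ for a standard Gaussian matrix $N$. Put $\mathcal C=M^\top(0,\infty)^k$ and $d=p-k+1$.

Regress the first row of $N$ on the others, with coefficients $\hat b$ and residual norm $s$. Then $(NN^\top)^{-1}e_1=(1,-\hat b)/s^2$. Hence $(\mathbf 1^\top A^{-1}\mathbf 1)^{-1/2}=s/c$, and $A^{-1}\mathbf 1>0$ exactly when $(1,-\hat b)\in\mathcal C$. By Gaussian regression theory, $s\sim\chi_d$ is independent of $\hat b$. Also $-\hat b$ has the law of $\zeta/r$, for independent $\zeta\sim N(0,I_{k-1})$ and $r\sim\chi_{d+1}$.

The norm of $(r,\zeta)$ has law $\chi_{p+1}$ and is independent of its direction. Requiring its square to be at most $2(p+1)$ therefore loses at most half of $\mathbb P((r,\zeta)\in\mathcal C)$, and it ensures $cr\le2p$. Let $f_d$ be the $\chi_d$ density, and put $q(r)=\mathbb P_\zeta((r,\zeta)\in\mathcal C)$. With $s=c\kappa$,
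$$\pi_B(\kappa)\le2c\int_0^{2p/c}f_d(s)f_{d+1}(r)q(r)\,dr,\qquad\tilde\pi_B(\kappa)=\int_{\mathbb R}\varphi(r+s)q(r)\,dr.$$
The duplication formula for the gamma function gives
$$f_d(s)f_{d+1}(r)=\sqrt{\tfrac2\pi}\;r\,\frac{(rs)^{d-1}}{(d-1)!}\,e^{-(r^2+s^2)/2}\le2r\,e^{2rs}\varphi(r+s).$$
Now use $cr\le2p$ and $rs\le2p\kappa$. ∎

*Proof of Theorem 5.* Let $\Pi_{B,\kappa}$ be the law of the process $a$ given $m_B=\kappa\mathbf 1$. For a function $t$, put $U(x,y)=\Phi(\kappa-yt(x))$.

**The law of the classifier.** The feature vectors have a joint density. So, almost surely, $B$ is the set of support vectors exactly when two conditions hold: $A^{-1}\mathbf 1>0$, and the unit vector $\theta=\kappa F^\top A^{-1}\mathbf 1$ has margins above $\kappa=(\mathbf 1^\top A^{-1}\mathbf 1)^{-1/2}$ on all other examples. Given $F$, the function $t=b_\theta$ has law $\Pi_{B,\kappa}$, because $|\theta|=1$ and $F\theta=\kappa\mathbf 1$. Another example $z$ violates the margin with probability $U(z)$. By the Mecke formula, on nonempty separable samples $(B,\kappa,t)$ has law
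$$\pi_B(\kappa)\,e^{-\int U\,d\nu}\;\Pi_{B,\kappa}(dt)\,d\kappa\,\nu^*(dB).\tag{5}$$

**The reversed problem.** Fix $\kappa$, and draw a Poisson sample $S$ of intensity $\mu=\lambda\nu$ together with one vector $m_S$. Project $m_S$ onto $\{v\le\kappa\mathbf 1\}$ in the $K_S^{-1}$ norm. The unique multiplier has support $B$ exactly when $K_B^{-1}(m_B-\kappa\mathbf 1)>0$ and $y_it(x_i)+\xi_i\le\kappa$ off $B$, where
$$t=a-\mathrm{Cov}(a,m_B)K_B^{-1}(m_B-\kappa\mathbf 1).$$
This $t$ has law $\Pi_{B,\kappa}$ and is independent of $m_B$. Therefore
$$\iint\tilde\pi_B(\kappa)\,e^{-\int(1-U)\,d\mu}\;\Pi_{B,\kappa}(dt)\,\mu^*(dB)\le1.\tag{6}$$

**Comparison.** Choose $\delta\to0$ such that the following event $\mathcal G$ has probability tending to one: the sample is nonempty and separable, with margin at most $\delta$. Fix $\epsilon>0$, take $\lambda=(W+\epsilon)/(1-W+\epsilon)$, and set
$$\Sigma=\sum_{z\in B}\log\lambda(z)+\int\big(U-\lambda(1-U)\big)\,d\nu .$$
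By (5), (6) and Lemma 4, $\mathbb E[e^\Sigma;\mathcal G]\le2e^{4p\delta}$. Jensen's inequality then gives $\mathbb E[\Sigma;\mathcal G]\le o(n)$.

On $\mathcal G$ we have $|U(x,y)-\Phi(-yt(x))|\le\delta$. So $\mathbb E[U(z);\mathcal G]=W(z)+o(1)$ uniformly in $z$. For $z\sim\mathcal D$, the Mecke formula gives
$$\mathbb P(S\cup\{z\}\notin\mathcal G)=\mathbb E[|S|;\mathcal G^c]/n\to0.$$
When both $S$ and $S\cup\{z\}$ lie in $\mathcal G$, the point $z$ is a support vector exactly when it violates the margin of the classifier trained on $S$. As in Lemma 1, it follows that $\mathbb E[\sum_B\log\lambda;\mathcal G]=n\,\mathbb E[W\log\lambda]+o(n)$. Thus (3) holds up to $o(1)$.

Put $W_\epsilon=(W+\epsilon)/(1+2\epsilon)$. Since $\ell(W_\epsilon)=-\log\lambda$ and $|W_\epsilon-W|\le\epsilon$,
$$\mathbb E[W_\epsilon\ell(W_\epsilon)]\ge-\epsilon-\epsilon\log(1+1/\epsilon)-o(1).$$
The function $W_\epsilon$ describes the ensemble mixed with a few random votes. This mixture has the same majority vote, and its $L$, $D$ and $L_3$ change by $O(\epsilon)$. The proofs in Appendix A.2 use (1) only with multipliers at most one, or through the uniformly continuous function $\Gamma^{-1}$. Apply them to the mixture, let $n\to\infty$, and then let $\epsilon\to0$. Competence enters only through $L_{\rm MV}\le L_3$, which we apply to the original ensemble. ∎

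### A.5 Proof of Theorem 6

We use the Gaussian min-max theorem [TOH15]. Let $\Xi,g,g'$ be independent standard Gaussian arrays, let $\theta$ and $u$ range over compact sets, and let $f$ be continuous. Put
$$\mathcal P=\min_\theta\max_u\,\{u^\top\Xi\theta+f(\theta,u)\},\qquad\mathcal A=\min_\theta\max_u\,\{|\theta|\,g\cdot u+|u|\,g'\cdot\theta+f(\theta,u)\}.$$
Then $\mathbb P(\mathcal P<s)\le2\,\mathbb P(\mathcal A\le s)$ for every $s$. If the sets are convex and $f$ is convex-concave, then also $\mathbb P(\mathcal P>s)\le2\,\mathbb P(\mathcal A\ge s)$.

Let $c(v)$ be either $\log(1+e^{-v})$ or a hinge loss $(\kappa-v)_+$. Put $c_s(v)=\min_r\{c(v+r)+r^2/(2s)\}$ and $c_0=c$. After absorbing the labels into the noise matrix $\Xi$, the training loss is
$$\hat R(\theta)=\frac1n\sum_ic\big(y_ib_\theta(x_i)+(\Xi\theta)_i\big).$$

**Lemma 5.** *(a) For fixed $\gamma,M,T>0$, uniformly over $|\theta|\le T$,*
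$$\hat R(\theta)\ge\mathbb E_{X,Y,Z}\big[c_{\gamma|\theta|}(Yb_\theta(X)+|\theta|Z)\wedge M\big]-\frac{\psi|\theta|}{2\gamma}-o_{\mathbb P}(1).$$
*(b) Let $V=Yb(X)+\tau Z+U$, where $b\in L^2$, $\tau>0$, and $U=U(X,Y,Z)$ satisfies $\mathbb EU^2<\psi\tau^2$. Then $\min_{|\theta|\le\tau}\hat R\le\mathbb Ec(V)+o_{\mathbb P}(1)$. If $c(V)=0$ almost surely, this minimum is zero with probability tending to one.*

*Proof.* Write $c(v)=\max_{u\in[-1,0]}\{uv-c^*(u)\}$, and condition on the examples and the $a_j$. By the min-max theorem, it suffices to prove both claims for
$$\tilde R(\theta)=\frac1n\max_{u\in[-1,0]^n}\Big\{\sum_i\big[u_i(y_ib_\theta(x_i)+|\theta|g_i)-c^*(u_i)\big]+|u|\,g'\cdot\theta\Big\}.$$
For (a), the proposed lower bound is subtracted inside $f$. Given $\epsilon>0$, choose a finite-rank orthogonal projection $\Pi$ of $L^2$ with $\mathbb E\|a_1-\Pi a_1\|^2\le\epsilon^2$.

(a) The bound $|u||g'|\le\gamma|u|^2/2+|g'|^2/(2\gamma)$ gives
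$$\tilde R(\theta)\ge\frac1n\sum_i\big[c_{\gamma|\theta|}(y_ib_\theta(x_i)+|\theta|g_i)\wedge M\big]-\frac{|\theta||g'|^2}{2\gamma n}.$$
Since $|g'|^2/n\to\psi$, it remains to show that the average is uniformly close to its mean. The pairs $(\Pi b_\theta,|\theta|)$ lie in a ball of fixed dimension and radius $O_{\mathbb P}(\sqrt n)$. They have a $1/n$-net of polynomial size, and rounding to it changes the average and the mean by $o_{\mathbb P}(1)$. The remainders $b_\theta-\Pi b_\theta$ have Rademacher complexity at most
$$T\Big(\frac1n\sum_j\|a_j-\Pi a_j\|^2\Big)^{1/2}\le T\epsilon\sqrt\psi+o_{\mathbb P}(1).$$
The summands are bounded and 1-Lipschitz in $b_\theta(x_i)$. At each net point, contraction and bounded differences give uniform deviation $O(\epsilon)$ outside an event of exponentially small probability. Take a union bound and let $\epsilon\to0$.

(b) By the assumption on $a_1$, the functions $\mathbb E[k(a_1)a_1]$ with bounded scalar $k$ are dense in $L^2$. Choose one within $\epsilon$ of $b$, and set $\theta'_j=k(a_j)/p$. Let $g''$ be the projection of $g'$ onto $\{\theta:\Pi b_\theta=0\}$, a subspace of bounded codimension. Take
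$$\theta=\theta'-(\tau-\epsilon)\,g''/|g''|.$$
In probability, $|\theta|\to\tau-\epsilon$ and $-g'\cdot\theta/\sqrt n\to(\tau-\epsilon)\sqrt\psi$. Since $g''$ is isotropic in that subspace, $\mathbb E\|b_\theta-b\|^2=O(\epsilon^2)+o(1)$.

Put $V_i=V(x_i,y_i,g_i)$ and $\Delta_i=V_i-y_ib_\theta(x_i)-|\theta|g_i$. The function $b_\theta$ is independent of the examples. So for small $\epsilon$, outside an event of probability $O(\epsilon)+o(1)$,
$$|\Delta|\le\sqrt n\,\big(\|U\|_{L^2}+O(\sqrt\epsilon)\big)<-g'\cdot\theta .$$
Then $|u|\,g'\cdot\theta\le u\cdot\Delta$, which gives $\tilde R(\theta)\le\frac1n\sum_ic(V_i)$. Both claims follow as $\epsilon\to0$. ∎

Define
$$A(\kappa)=\mathbb E\min_t\mathbb E[(\kappa-Yt-Z)_+^2\mid X],\qquad\psi_*=A(0),$$
and let $t_\kappa(X)$ be the unique minimizer. The function $A$ is continuous and strictly increases to infinity. Also $0<\psi_*<\frac12$, since $t=0$ gives $\frac12$ and is not optimal.

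**Lemma 6.** *Separability behaves as stated in Theorem 6. For $\psi\ne\psi_*$, a logistic member $\hat\theta$ satisfies $b_{\hat\theta}(X)/|\hat\theta|\to t(X)$ in probability, where*
$$\mathbb E[Y\,u(Yt(X)+Z)\mid X]=0.\tag{7}$$
*If $\psi>\psi_*$, then $u(s)=(\kappa-s)_+$ with $A(\kappa)=\psi$. If $\psi<\psi_*$, then $u(s)$ solves $u=\gamma/(1+e^{\tau(s+u)})$ for some $\gamma,\tau>0$.*

*Proof.* We first explain how to remove the truncation in Lemma 5(a). The conditional expected loss given $X$ depends on $X$ only through $b_\theta(X)$ and $\mathbb P(Y=1\mid X)\in[\eta_0,1-\eta_0]$. Cap this conditional expectation at a constant $C$. For large $M$, the capped function extends continuously to $b=\pm\infty$ with value $C$. By Dini's theorem it converges uniformly as $M\to\infty$. We may therefore replace truncation of the loss by an arbitrarily large cap on its conditional expectation.

**The case $\psi>\psi_*$.** For $0<\kappa'<\kappa$, apply Lemma 5(b) to the hinge loss at $\kappa'$, with $\tau=1$, $b=t_{\kappa'}$ and $U=(\kappa'-Yb-Z)_+$. With probability tending to one, the sample is separable with margin at least $\kappa'$. The unit maximum-margin vector then has $\hat R(\hat\theta)=0$. Lemma 5(a) with $M=\gamma/2$ gives
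$$\mathbb E_{X,Y,Z}\big[(\kappa'-Yb_{\hat\theta}(X)-Z)_+^2\wedge\gamma^2\big]\le A(\kappa)+o_{\mathbb P}(1).$$
Let $\kappa'\uparrow\kappa$ and $\gamma\to\infty$, using Dini's theorem as above. The capped conditional loss at $b_{\hat\theta}(X)$ then exceeds its pointwise minimum by $o_{\mathbb P}(1)$ on average. Strict convexity and compactness of $[\eta_0,1-\eta_0]$ give $b_{\hat\theta}\to t_\kappa$. Equation (7) is the first-order condition for $t_\kappa$.

**The case $\psi<\psi_*$.** Let $c$ be the logistic loss. Minimize $\mathbb Ec(V)$, where $V=Yb(X)+\tau Z+U$, over $b\in L^2$, $\tau\ge0$ and $\|U\|_{L^2}\le\tau\sqrt\psi$. Call the optimal value $R_*$.

This convex problem has a minimizer. Along a minimizing sequence, replace $b(x)$ by zero wherever zero does better. Then
$$\eta_0|b(X)|\le\log2+2\,\mathbb E[|\tau Z+U|\mid X],$$
so $\|b\|=O(1+\tau)$. If $\tau$ were unbounded, a weak limit $(t,U')$ of $(b,U)/\tau$ would satisfy $Yt+Z+U'\ge0$, because $c(v)\ge v_-$. This would give $\psi\ge\mathbb E(Yt+Z)_-^2\ge\psi_*$, a contradiction. Weak compactness now yields a minimizer $(b,\tau,U)$.

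We have $\tau>0$, since at $\tau=0$ the objective decreases along $U=\tau\sqrt\psi$. As $c'<0$, the norm constraint is tight. The first-order conditions are, for some $\gamma>0$,
$$U=-\gamma\tau c'(V),\qquad\mathbb E[Yc'(V)\mid X]=0,\qquad\mathbb E[Zc'(V)]=\gamma\,\mathbb Ec'(V)^2=\psi/\gamma.\tag{8}$$
The first two give (7) with $t=b/\tau$ and $u=U/\tau$.

Put $J_x(b',\tau')=\mathbb E[c_{\gamma\tau'}(Yb'+\tau'Z)\mid X=x]$. Its integrand is
$$\min_v\Big\{c(v)+\frac{(v-Yb'-\tau'Z)^2}{2\gamma\tau'}\Big\},$$
so $J_x$ is convex. It is strictly convex for $\tau'>0$. Indeed, equality along a segment forces the same minimizer $v$ at both ends, and hence
$$Y(b_1-b_2)+(\tau_1-\tau_2)(Z-\gamma c'(v))=0$$
almost surely. Since $c'$ is bounded and $Z$ is not, the endpoints coincide. In particular, $b(x)$ is a continuous function of $\mathbb P(Y=1\mid X=x)$, so it is bounded.

By (8), at $(b(X),\tau)$ we have
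$$\mathbb EJ_X=R_*+\frac{\psi\tau}{2\gamma},\qquad\partial_bJ_X=0,\qquad\mathbb E\,\partial_\tau J_X=\mathbb E\big[Zc'(V)-\tfrac\gamma2c'(V)^2\big]=\frac\psi{2\gamma}.$$
Let $E_x\ge0$ be $J_x$ minus its tangent plane at this point. Lemma 5(a), with a sufficiently large cap, gives uniformly over $|\theta|\le2\tau$
$$\hat R(\theta)\ge R_*+\mathbb E_X[E_X(b_\theta(X),|\theta|)\wedge1]-o_{\mathbb P}(1).$$
Lemma 5(b), with $U$ shrunk slightly, shows that the minimum over this ball is at most $R_*+o_{\mathbb P}(1)$. So the minimizer over the ball has $|\theta|\to\tau$ and $b_\theta\to b$. With probability tending to one it is interior, hence the global minimizer, and the sample is not separable. ∎

The last lemma compares solutions of (7). Let $u\ge0$ be nonzero and nonincreasing, with at most linear growth and $u(\infty)=0$. The ratio
$$r_u(t)=\frac{\mathbb Eu(Z-t)}{\mathbb Eu(Z+t)}$$
strictly increases to infinity, and $r_u(0)=1$. So (7) says that $t(x)$ has the sign of the Bayes label and that $r_u(|t(x)|)=(1-\eta(x))/\eta(x)$.

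**Lemma 7.** *Let $u_0(s)=s_-$. Suppose $u_0=ku$, where $k$ is nonincreasing and not almost everywhere constant on $\{u>0\}$. Then $r_{u_0}(t)>r_u(t)$ for all $t>0$.*

*Proof.* Let $s$ have density proportional to $u(s)\varphi(s-t)$. Then $r_u(t)=\mathbb Ee^{-2ts}$ and $r_{u_0}(t)=\mathbb E[k(s)e^{-2ts}]/\mathbb Ek(s)$. Since $e^{-2ts}$ is strictly decreasing and $k$ is nonincreasing and nonconstant, their covariance is strictly positive. ∎

*Proof of Theorem 6.* Averaging Lemma 6 over the members gives $\mathbb E|W-\Phi(-Yt(X))|\to0$. With $v=\Phi(-|t(X)|)<\frac12$ and $\eta=\eta(X)$, the limits are
$$L=\mathbb E[\eta+(1-2\eta)v],\qquad D=2\,\mathbb E[v(1-v)],\qquad L_{\rm MV}=\mathbb E\eta .$$
As $\psi\downarrow\psi_*$, we have $t\to t_0$. Write $v_*=\Phi(-|t_0|)$.

**Claim 1.** By (7) and Gaussian integration by parts,
$$\psi_*=\mathbb E(Yt_0+Z)_-^2=-\mathbb E[Z(Yt_0+Z)_-]=\mathbb P(Yt_0+Z<0)=L(\psi_*).$$

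**Claim 2.** Lemma 7 applies to $u=(\kappa-s)_+$ for every $\kappa>0$. For the logistic $u$, put $\alpha=u(s)/\gamma\in(0,1)$, which decreases in $s$. Then
$$-\frac s{u(s)}=1+\frac1{\tau\gamma\alpha}\log\frac\alpha{1-\alpha}.$$
The right side increases in $\alpha$, because $\frac1{1-\alpha}>\log\frac\alpha{1-\alpha}$. So Lemma 7 applies here too. For every $\psi\ne\psi_*$ we conclude that $|t|>|t_0|$ pointwise. Hence $v<v_*$ and $L(\psi)<L(\psi_*)$, while $L_{\rm MV}$ is unchanged.

**Claim 3.** Apply Lemma 7 to $u=\mathbb 1\{s<0\}$, for which (7) gives $v=\eta$. It follows that $v_*>\eta$, and so $D-L=\mathbb E[(v_*-\eta)(1-2v_*)]>0$ at $\psi_*$.

For constant $\eta$, we have $\mathrm{DER}=2/\big(\frac\eta v+\frac{1-\eta}{1-v}\big)$. This strictly increases in $v$ as long as $\big(\frac{1-v}v\big)^2\ge\frac{1-\eta}\eta$, so it suffices to check that inequality at $v_*$. With $t=|t_0|$,
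$$\frac{1-\eta}\eta=\frac{\varphi(t)+t\Phi(t)}{\varphi(t)-t\Phi(-t)},$$
and the inequality becomes
$$N(t):=\varphi(t)(2\Phi(t)-1)-t\,\Phi(t)\Phi(-t)\ge0.$$
We have $N''=\varphi\,(2\Phi-1-4t\varphi)$. The last factor vanishes at zero, has derivative $(4t^2-2)\varphi$, and tends to one. So $N$ is first concave and then convex. Since $N(\infty)=0$, it is nonnegative on the convex part. Since $N(0)=0$, it is then nonnegative on the concave part as well.

**Claim 4.** As $\psi\to\infty$, we have $\kappa\to\infty$, and $r_u(t)\to1$ for each fixed $t$. Hence $|t_\kappa|\to\infty$ and $v\to0$ pointwise. Therefore $D\to0$ and $L\to L_{\rm MV}>0$. ∎
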